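# Global Path Following for Underactuated Marine Vessels at Constant Surge Speed: Removing the Relative Degree Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study curved path following for an underactuated vessel with damped sway, at a constant desired surge speed $u$, in a constant unknown current slower than $u$. The global theorem of Belleter, Maghenem, Paliotta and Pettersen requires a relative degree condition $C_r>0$. This condition fails whenever $u+X\le0$, where $X$ is the sway acceleration per unit yaw rate. We give an observer based controller that does not need it. Under bounds on the curvature of a smooth path and on its rate of change, the errors are globally asymptotically and locally exponentially stable. This holds even if the zero dynamics are unstable or $C_r$ changes sign along the path. For $u+X\le0$ and still water, the bounds are sharp apart from boundary cases. Below an explicit curvature $\kappa_*$, the size of the curvature rate is unrestricted. Above $\kappa_*$, it is limited by a threshold $\Lambda$ that no controller with bounded inputs can improve. Strict versions of these bounds remain sufficient in weak currents, and more restrictive bounds cover all currents slower than $u$.

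## 1 Introduction

This paper deals with steering the pivot point of a vessel without sway actuation onto a curved path. The problem is well understood when an increase of the yaw rate immediately turns the velocity of that point in the same direction. Much less is known when it does not.

The use of the path variable as a design freedom is due to work such as [1]. Jordan curves are treated under a curvature bound in [2]. The result closest to ours is [3, Theorem 1], for the sway dynamics $\dot v_r=Xr+Yv_r$ and an unknown current bounded by $V_{\max}$. It gives global asymptotic and local exponential stability with bounded sway if
$$u>2V_{\max},\qquad \kappa_{\max}<\frac{Y_{\min}}{2X_{\max}},\qquad C_r>0. \tag{1}$$
Here $Y_{\min}\le|Y|$, $X_{\max}\ge|X|$, and $C_r$ is the coefficient of $r$ in the heading error dynamics. The controller divides by $C_r$. In still water $C_r=1+uX/(u^2+v_r^2)$, so (1) requires $u+X>0$. For the barycenter of two vessels, [4] states the larger curvature bound $Y_{\min}/X_{\max}$. Its desired yaw rate depends on $r$, and solving for $r$ involves the same factor.

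Other approaches control a different output, such as a minimum phase output [5], the hand position [6] or the zero-sideslip point [7]. Tracking designs such as [8] take a feasible reference motion as given. Stable inversion [9] constructs references for unstable zero dynamics, but presupposes a well defined relative degree. These approaches do not decide which paths the pivot point can follow at a prescribed surge speed when $u+X\le0$.

We address this question for a constant desired speed $u$, with $Y<0$, and for paths whose curvature has three bounded derivatives. Theorem 1 gives global path following in the following cases.

- For every value of $X$ and every $V_{\max}<u$, if the curvature and its derivative are small enough.
- For $u+X<0$ and every $V_{\max}<u$, under an explicit bound on the curvature alone. In still water this bound is $\kappa_*=|Y/X|\sqrt{1-u/|X|}$.
- For $u+X\le0$ and weak currents, with curvature up to any $\bar\kappa\in(\kappa_*,|Y/X|)$, if $\sup|\kappa'|$ is below a threshold $\Lambda(\bar\kappa)$. Here the vessel may pass through $C_r=0$ infinitely often.

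Theorem 2 shows that no controller improves $\kappa_*$ or $\Lambda$, boundary cases aside. In our setting Theorem 1 also covers the whole range (1). We do not treat the time-varying speeds allowed in [3], and we do not improve the curvature bound of [4] where $C_r>0$.

The remainder is arranged as follows. Sections 2 and 3 give the model and the problem. Section 4 constructs the motion along the path, and Section 5 the controller. Section 6 contains the two theorems, Section 7 evaluates the bounds, and Section 8 concludes. The lemmas are proved in the Appendix.

## 2 Vehicle Model

We identify the plane with $\mathbb C$ and write $y_1\cdot y_2$ for the real inner product. The pivot point model of [3] is
$$
\begin{aligned}
\dot p&=(u_r+iv_r)e^{i\psi}+V, & \dot\psi&=r,\\
\dot u_r&=F_{u_r}(v_r,r)-\tfrac{d_{11}}{m_{11}}u_r+\tau_u, & \dot r&=F_r(u_r,v_r,r)+\tau_r,\\
\dot v_r&=X(u_r)r+Y(u_r)v_r .
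\end{aligned}\tag{2}
$$
Here $p$ is the position, $\psi\in\mathbb R$ the heading, $u_r,v_r$ the relative surge and sway velocities, and $V$ the current. The functions $F_{u_r},F_r$ are polynomials, and $X,Y$ are affine. The state is measured and the model is known.

**Assumption 1.** The current is constant and lies in $\mathcal V=\{V:|V|\le V_{\max}\}$.

**Assumption 2.** The desired surge speed $u$ is constant, and $u>V_{\max}$.

**Assumption 3.** The sway is damped at this speed: $b\triangleq-Y(u)>0$.

From now on $X$ means $X(u)$.

*Remark 1.* In terms of the mass and damping coefficients of [3],
$$u+X=\frac{m_{33}(m_{22}-m_{11})u+d_{33}m_{23}-d_{23}m_{33}}{m_{22}m_{33}-m_{23}^2}.$$
Thus (1) fails at low speed whenever $d_{33}m_{23}<d_{23}m_{33}$. It fails at every speed for diagonal models with $m_{22}\le m_{11}$.

## 3 Problem Definition

The path $p_p(\theta)$, $\theta\in\mathbb R$, is parametrised by arc length, with $p_p'=e^{i\gamma}$ and $\gamma'=\kappa$. A prime is a total derivative in $\theta$. Subscripts $\theta$ and $v$ denote partial derivatives.

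**Assumption 4.** The curvature is $C^3$, and $\kappa,\kappa',\kappa'',\kappa'''$ are bounded.

We put $\kappa_{\max}=\sup|\kappa|$ and $\ell_{\max}=\sup|\kappa'|$. The sizes of $\kappa''$ and $\kappa'''$ are never restricted.

A solution of (2) on $[0,\infty)$ *follows the path* if $v_r,r,\tau_u,\tau_r$ are bounded, $u_r\to u$, and $p(t)-p_p(\theta(t))\to0$ for some nondecreasing Lipschitz function $\theta(t)$. The objective is to achieve this from every initial state of the vessel, without knowing $V$.

The letters $M$ and $c$ denote positive constants that may change from line to line. They do not depend on $V$ or on the initial state.

## 4 Path Parametrisation

We parametrise the whole motion of the vessel by $\theta$. For a sway velocity $v$, define
$$
\begin{gathered}
V_T+iV_N=Ve^{-i\gamma},\qquad U=\sqrt{u^2+v^2},\qquad W=\sqrt{U^2-V_N^2},\\
\sigma=W+V_T,\qquad \Psi=\gamma-\arcsin(V_N/U)-\arctan(v/u).
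\end{gathered}
$$
Then $\sigma>0$, and
$$w\triangleq(u+iv)e^{i\Psi}=(W-iV_N)e^{i\gamma},\qquad w+V=\sigma e^{i\gamma}. \tag{3}$$
So the heading $\Psi$ moves the vessel along the path at ground speed $\sigma$. From (3) we get $|\sigma-U|\le|V|$ and $W\sigma=U^2+w\cdot V$.

Put $H=v-X\Psi$ and $Z=bv/\sigma$. On the path, the sway equation becomes $H'+Z=0$, that is,
$$C\,v'+\Phi=0, \tag{4}$$
where
$$C\triangleq H_v=1+\frac{X}{U^2}\Big(u-\frac{vV_N}{W}\Big),\qquad \Phi\triangleq H_\theta+Z=\frac{bv}{\sigma}-\frac{X\kappa\sigma}{W}.$$
The function $C$ is the value on the path of the function $C_r$ in [3]. We also use
$$q\triangleq Z_v=\frac{b\,(u^2+w\cdot V)}{W\sigma^2},\qquad \Phi_v=C_\theta+q. \tag{5}$$

Equation (4) is singular where $C=0$. The next two conditions allow this.

**Condition 1.** There is $\bar v>0$ such that, with $\bar U=\sqrt{u^2+\bar v^2}$,
$$\bar UV_{\max}<u^2,\qquad |X|\kappa_{\max}<\frac{b\,\bar v\,\bar U}{(\bar U+V_{\max})^2}.$$

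Let $\mathcal S=\mathbb R\times[-\bar v,\bar v]\times\mathcal V$ be the corresponding set of triples $(\theta,v,V)$. By (5), $\inf_{\mathcal S}q>0$.

**Condition 2.** There are $\delta>0$ and functions $\Pi^-<0<\Pi^+$ on $\mathcal S$, of class $C^2$ in $(\theta,v)$ and bounded together with these derivatives, such that $K^\pm\triangleq C\Pi^\pm+\Phi$ satisfy
$$K^\pm_v|\Pi^\pm|-|K^\pm_\theta|\ge\delta\quad\text{on }\mathcal S, \tag{6}$$
$$q+3(C_\theta+C_v\Pi^\pm)\ge\delta\quad\text{wherever }|C|\le\delta. \tag{7}$$

We may assume $\delta\le\inf_{\mathcal S}q$. Call a function $f(\theta,V)$ *regular* if $f,f'$ are bounded and Lipschitz on $\mathbb R\times\mathcal V$, and $f''$ is bounded and continuous there.

**Lemma 1 (Sway profile).** *Under Assumptions 1–4 and Conditions 1–2, there is a regular function $v_d(\theta,V)$ with $|v_d|\le\bar v$ that solves (4) for every $V\in\mathcal V$.*

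The proof adds a small second derivative to (4) and uses the maximum principle, in the spirit of elliptic regularisation [10]. Inequality (6) keeps $v_d'$ between $\Pi^-$ and $\Pi^+$, and (7) bounds $v_d''$ near the singularity.

We now turn the conditions into bounds on the path. In still water,
$$C=1+uX/U^2,\qquad Z=bv/U,\qquad q=bu^2/U^3,\qquad \Phi=Z-X\kappa. \tag{8}$$
Let $X\le-u$. Then $C$ vanishes at $\pm v_*$, where
$$v_*=\sqrt{u(|X|-u)},\qquad \kappa_*\triangleq\frac{Z(v_*)}{|X|}=\frac b{|X|}\sqrt{1-\frac u{|X|}}.$$
For $\kappa_*<\bar\kappa<b/|X|$, define $\hat v>v_*$ by $Z(\hat v)=|X|\bar\kappa$. With the functions (8), put
$$\Lambda(\bar\kappa)=\frac1{|X|}\,\sup_\Pi\ \operatorname*{ess\,inf}_{|v|\le\hat v}\ \Pi\,\big(q-(C\Pi)_v\big). \tag{9}$$
The supremum is over positive Lipschitz functions $\Pi$ on $[-\hat v,\hat v]$ with $3C_v(v_*)\Pi(v_*)\le q(v_*)$. This resembles the min–max formula for front speeds in [11].

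**Lemma 2 (Admissible paths).** *Under Assumptions 1–4, Conditions 1–2 hold in each of the following cases.*

*(a) Condition 1 holds and $C$ has no zero on $\mathcal S$. This includes the range (1), with $C_r>0$ required for all values of its arguments. It also includes every case in which Condition 1 holds with*
$$u+X<0,\qquad \bar v(\bar v+V_{\max})<|u+X|(u-V_{\max}). \tag{10}$$

*(b) $\kappa_{\max}$ and $\ell_{\max}$ are below positive numbers that depend only on $u,X,b,V_{\max}$.*

*(c) $X\le-u$, $\kappa_*<\bar\kappa<b/|X|$, $\kappa_{\max}\le\bar\kappa$, $\ell_{\max}\le\ell<\Lambda(\bar\kappa)$, and $V_{\max}$ is below a positive number that depends only on $u,X,b,\bar\kappa,\ell$.*

*Moreover, with $N(v)=vU^2(3U^2-u|X|)$,*
$$\frac{2b^2u^4}{9|X|N(\hat v)}\le\Lambda(\bar\kappa)\le\min\left\{\frac{b^2u^2}{9|X|^3v_*},\ \frac{|X|(\bar\kappa-\kappa_*)^2}{2\int_{v_*}^{\hat v}C\,dv}\right\}, \tag{11}$$
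*where the first entry of the minimum is omitted if $v_*=0$.*

In particular $0<\Lambda<\infty$. For $X<-u$, the lower bound in (11) tends to the first upper bound as $\bar\kappa\downarrow\kappa_*$. Taking $\bar v$ close to $v_*$ in (10) shows that (a) covers every $\kappa_{\max}<\kappa_*$ when $V_{\max}$ is zero or small enough.

## 5 Controllers, Observer, and Guidance

All gains $k_u,k_1,\dots,k_4$ and the length $\Delta$ below are arbitrary positive constants.

### 5.1 Surge velocity control

With $\tilde u=u_r-u$, let
$$\tau_u=-F_{u_r}+\tfrac{d_{11}}{m_{11}}u_r-k_u\tilde u, \tag{12}$$
so that $\dot{\tilde u}=-k_u\tilde u$. As in [3], the surge is not used for steering.

### 5.2 Ocean current estimator

We use the observer of [12], which also appears in [3]:
$$\dot{\hat p}=(u_r+iv_r)e^{i\psi}+\hat V+k_1\tilde p,\qquad\dot{\hat V}=k_2\tilde p. \tag{13}$$
The errors $\tilde p=p-\hat p$ and $\tilde V=V-\hat V$ obey the Hurwitz system $\dot{\tilde p}=\tilde V-k_1\tilde p$, $\dot{\tilde V}=-k_2\tilde p$. The initial state of the observer is arbitrary. Let $\bar V$ be the nearest point of $\mathcal V$ to $\hat V$. This projection is nonexpansive, so $|\bar V-V|\le|\tilde V|$.

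### 5.3 Guidance

Let $\psi_d,\sigma_d,w_d$ be $\Psi,\sigma,w$ evaluated at $v=v_d(\theta,V)$. Define
$$m(\theta,V)=\int_\theta^\infty\exp\Big(-\int_\theta^s\frac b{\sigma_d}\Big)\frac{ie^{i\psi_d(s,V)}}{\sigma_d(s,V)}\,ds,\qquad \mu\triangleq\sigma_dm'=bm-ie^{i\psi_d}, \tag{14}$$
and
$$
\begin{aligned}
\xi&=v_r-v_d-X(\psi-\psi_d), & \zeta&=p-p_p(\theta)+m\xi,\\
g_1&=iw_d-X\mu, & g_2&=bv_dm-\sigma_de^{i\gamma}.
\end{aligned}
$$
The vector $\zeta$ is the position error that would remain after the sway transient had died out with no further correction. This is a forwarding transformation in the sense of [13]. At $u_r=u$, the derivatives of $\xi$ and $\zeta$ do not contain $r$. This is why we never divide by $C$.

Let $n(\zeta)=\zeta/\sqrt{\Delta^2+|\zeta|^2}$. The guidance law is
$$
\begin{aligned}
\dot\eta_1&=\eta_2-\eta_1, & \dot\eta_2&=n(\bar\zeta)-\eta_2,\\
\dot\theta&=\bar\sigma_d\,(1-\varepsilon\,\bar g_1^{\,}\cdot 0-\varepsilon\,\bar g_2\cdot\eta_1)=\bar\sigma_d\,(1-\varepsilon\,\bar g_2\cdot\eta_1),\quad & \psi_c&=\bar\psi_d-\varepsilon\,\bar g_1\cdot\eta_1 .
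\end{aligned}\tag{15}
$$
Here a bar means evaluation at $\bar V$, and $\varepsilon\in(0,1]$ is a gain. The filter states $\eta_1,\eta_2\in\mathbb C$ start in the closed unit disc, and therefore stay there.

Let $\mathcal D$ denote the time derivative along (15) with $\bar V$ held fixed. The yaw controller is
$$r_c=\mathcal D\psi_c,\qquad \tau_r=-F_r+\mathcal Dr_c-k_3\tilde r-k_4\tilde\psi, \tag{16}$$
with $\tilde\psi=\psi-\psi_c$ and $\tilde r=r-r_c$. It uses only known signals.

## 6 Closed-Loop Analysis

Until the end of the proof of Theorem 1, Assumptions 1–4 and Conditions 1–2 are in force. Functions without a bar are evaluated at the true current. The error vector is
$$z=\big(p-p_p(\theta),\ v_r-v_d,\ \psi-\psi_d,\ r-\sigma_d\psi_d',\ \tilde u,\ \tilde p,\ \tilde V,\ \eta_1,\ \eta_2\big),$$
and $R=|z(0)|$. The symbol $\Omega(R)$ denotes a nondecreasing function that may change from line to line. Let $G$ be the real $2\times2$ matrix with columns $g_1,g_2$, and let $\Gamma=GG^{\mathsf T}/\sigma_d$.

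We first show that the two corrections in (15) can move $\zeta$ in every direction. Then we bound the solutions, and finally we prove convergence.

**Lemma 3 (Excitation).** *The functions $m,g_1,g_2$ are regular. There is $T>0$ such that $\Gamma_{\rm av}(\theta)\triangleq\frac1T\int_\theta^{\theta+T}\Gamma(s)\,ds\ge cI$ for all $\theta$ and $V$.*

The idea is that $G$ differs from a uniformly invertible matrix by a term proportional to the derivative of the bounded function $m$.

**Lemma 4 (Forward completeness and boundedness).** *The closed loop (2), (12), (13), (15), (16) has a continuous right-hand side, and its maximal solutions exist for all $t\ge0$. Uniformly in $\varepsilon\in(0,1]$,*
$$|(\tilde u,\tilde p,\tilde V,\tilde\psi,\tilde r)|\le MRe^{-ct},\qquad|(v_r,r,\tau_u,\tau_r)|\le\Omega(R).$$

The point here is that $r_c$ is bounded independently of $v_r$.

**Theorem 1.** *Let Assumptions 1–4 and Conditions 1–2 hold; in particular, any case of Lemma 2 suffices. There is $\varepsilon^*>0$ such that for each $\varepsilon\in(0,\varepsilon^*]$ there are $\omega>0$ and a nondecreasing function $\Omega$ with the following property. For every $V\in\mathcal V$ and every initial state with $|\eta_1(0)|,|\eta_2(0)|\le1$, each solution of (2), (12), (13), (15), (16) follows the path and satisfies*
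$$|z(t)|\le\Omega(|z(0)|)\,|z(0)|\,e^{-\omega t},\qquad t\ge0. \tag{17}$$
*In particular, $z=0$ is uniformly globally asymptotically stable and locally exponentially stable.*

*Proof.* We write $\mathsf d$ for any signal bounded by $\Omega(R)Re^{-ct}$. The constants $M,c$ do not depend on $\varepsilon$ until $\varepsilon$ is fixed below.

Put $\varphi=\psi-\psi_d$ and $\tilde v=v_r-v_d=\xi+X\varphi$, and define $\lambda$ by $\dot\theta=\sigma_d(1+\lambda)$. Lemma 4 and the Lipschitz dependence on $V$ give
$$[\varphi,\lambda]^{\mathsf T}=-\varepsilon G^{\mathsf T}\eta_1+\mathsf d,\qquad n(\bar\zeta)=n(\zeta)+\mathsf d. \tag{18}$$
Equation (4) says that $\sigma_d(v_d'-X\psi_d')=-bv_d$. Hence
$$\dot\xi=-b\tilde v+bv_d\lambda+\mathsf d=-b\xi-bX\varphi+bv_d\lambda+\mathsf d. \tag{19}$$
Since $|\eta_1|\le1$, it follows that $|\xi|\le M\varepsilon+\mathsf d$. By (3) and (14),
$$
\begin{aligned}
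\tfrac d{dt}(p-p_p)&=(w_d+i\tilde ve^{i\psi_d})e^{i\varphi}-w_d-\lambda\sigma_de^{i\gamma}+\mathsf d,\\
\tfrac d{dt}(m\xi)&=\mu(1+\lambda)\xi-bm\tilde v+bv_dm\lambda+\mathsf d .
\end{aligned}
$$
Adding these equations gives $\dot\zeta=g_1\varphi+g_2\lambda+\rho+\mathsf d$, where
$$\rho=w_d(e^{i\varphi}-1-i\varphi)+i\tilde ve^{i\psi_d}(e^{i\varphi}-1)+\mu\lambda\xi .$$
We have $|\rho|\le M(|\varphi|+|\lambda|)(|\varphi|+|\xi|)$. Therefore, however large $\zeta$ is,
$$|\dot\zeta+\varepsilon GG^{\mathsf T}\eta_1|\le M\varepsilon^2|\eta_1|+\mathsf d. \tag{20}$$

Write $n=n(\zeta)$, $\chi=(\chi_1,\chi_2)=(\eta_1-n,\eta_2-n)$ and $\varsigma=|n|+|\chi|$. Then
$$|\dot n|\le M\varepsilon\varsigma+\mathsf d,\qquad\dot\chi_1=\chi_2-\chi_1-\dot n,\qquad\dot\chi_2=-\chi_2-\dot n+\mathsf d .$$
Let $S=\sqrt{\Delta^2+|\zeta|^2}-\Delta$. Its gradient is $n$, and
$$S/(S+\Delta)\le|n|^2\le2S/\Delta. \tag{21}$$
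Following the usual construction of strict Lyapunov functions [14], put
$$\Theta(\theta)=\frac1T\int_\theta^{\theta+T}(\theta+T-s)\Gamma(s)\,ds,\qquad \mathcal L=S-\varepsilon n^{\mathsf T}\Theta n+|\chi|^2 .$$
The matrix $\Theta$ is bounded, and $\Theta'=\Gamma_{\rm av}-\Gamma$. By (18), (20) and Lemma 3,
$$
\begin{aligned}
\dot S&\le-\varepsilon|G^{\mathsf T}n|^2+M\varepsilon|\chi|\varsigma+M\varepsilon^2\varsigma^2+\varsigma\,\mathsf d,\\
\tfrac d{dt}(-\varepsilon n^{\mathsf T}\Theta n)&\le\varepsilon|G^{\mathsf T}n|^2-c\varepsilon|n|^2+M\varepsilon^2\varsigma^2+\varsigma\,\mathsf d,\\
\tfrac d{dt}|\chi|^2&\le-|\chi|^2+M\varepsilon|\chi|\varsigma+\varsigma\,\mathsf d .
\end{aligned}
$$
Add these inequalities and use $M\varepsilon|\chi|\varsigma\le|\chi|^2/4+M^2\varepsilon^2\varsigma^2$. There is $\varepsilon^*>0$, independent of $R$, such that $\dot{\mathcal L}\le-c\varepsilon\varsigma^2+\varsigma\,\mathsf d$ for $\varepsilon\le\varepsilon^*$. After decreasing $\varepsilon^*$, we also have $\dot\theta>0$ and, by (21),
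$$\tfrac12(S+|\chi|^2)\le\mathcal L\le2(S+|\chi|^2).$$

Fix such an $\varepsilon$. Young's inequality and (21) give
$$\dot{\mathcal L}\le-\frac{c\,\mathcal L}{1+\mathcal L}+\mathsf d^2 .$$
Since $\mathcal L(0)\le MR^2$, we first obtain $\mathcal L\le\Omega(R)R^2$. Consequently
$$\tfrac d{dt}(\mathcal Le^{\mathcal L})\le-c\,\mathcal Le^{\mathcal L}+\Omega(R)\,\mathsf d^2,$$
and $\mathcal L\le\Omega(R)R^2e^{-ct}$ with $c$ independent of $R$.

Because $|\zeta|^2=S(S+2\Delta)$, the signals $\zeta,\eta_1,\eta_2$ are of type $\mathsf d$. By (18) and (19), so are $\varphi,\lambda,\xi,\tilde v$ and $p-p_p=\zeta-m\xi$. Finally,
$$|r-\sigma_d\psi_d'|\le|\tilde r|+M(|\tilde V|+|\eta_1|+|\eta_2|).$$
This proves (17). Since $\dot\theta$ is positive and bounded, (17) and Lemma 4 show that the path is followed. ∎

*Remark 2.* The vector $z$ contains $v_r-v_d$. So the sway converges exponentially to a steady profile, whereas [3] proves that it is bounded. On the other hand, our controller needs the path in advance, and a small $\varepsilon$ means a slow approach.

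We now show that the bounds $\kappa_*$ and $\Lambda$ are limits of the vessel itself.

**Lemma 5 (Obstruction).** *Let $V=0$, $X\le-u$, $\kappa_*<\bar\kappa<\kappa_1<b/|X|$ and $\ell>\Lambda(\bar\kappa)$. There is a smooth periodic $\kappa$ with $|\kappa|\le\kappa_1$ and $|\kappa'|\le\ell$ for which (4) has no bounded solution on $\mathbb R$ with a Lipschitz derivative.*

The proof forces the solution through a folded singularity of (4), in the terminology of [15]. The factor $3$ in (7) and (9) marks where a bounded second derivative, and hence a bounded yaw torque, is lost there.

**Theorem 2.** *Let $b>0$, and let the hypotheses of Lemma 5 hold. There is a path satisfying Assumption 4, with $\kappa_{\max}\le\kappa_1$ and $\ell_{\max}\le\ell$, that no solution of (2) follows, whatever the inputs and the initial state.*

*Proof.* Take the curvature from Lemma 5, and suppose that a solution follows the path. Shift time by $t_j\to\infty$. A shift of $\theta$ by whole periods is a rigid motion of the path, and (2) is invariant under rigid motions when $V=0$. We may therefore assume that $\theta(t_j)$, $p(t_j)$ and $\psi(t_j)$ are bounded.

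All states have bounded derivatives. By the Arzelà–Ascoli theorem, a subsequence of the shifted solutions converges locally uniformly on $\mathbb R$. In the limit, $v_r$ and $r$ are bounded, $r$ is Lipschitz, and
$$p=p_p(\theta),\qquad\dot p=(u+iv_r)e^{i\psi},\qquad\dot\psi=r,\qquad\dot v_r=Xr-bv_r .$$
Since $\dot\theta\ge0$, we get $\dot\theta=U\ge u$ and $\psi=\Psi$ modulo $2\pi$. So $v_r$, as a function of $\theta\in\mathbb R$, is a bounded solution of (4). Its derivative $(Xr-bv_r)/U$ is Lipschitz, which contradicts Lemma 5. ∎

*Remark 3.* Since $\Lambda$ is finite, for $X\le-u$ no bound on the curvature alone that exceeds $\kappa_*$ is sufficient. For $X=-u$, no positive bound on the curvature alone is sufficient. So the condition $C_r>0$ cannot simply be deleted from (1).

## 7 Case Study

We evaluate the bounds for the illustrative values $u=2$ m/s and $b=0.4\ \mathrm{s^{-1}}$. The numbers come from Lemma 2, not from simulation. Both examples violate $C_r>0$.

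### 7.1 Unstable zero dynamics

Let $X=-4$ m/s and $V_{\max}=1.2$ m/s, so that $u>2V_{\max}$ fails as well. The choice $\bar v=0.75$ m/s satisfies (10), and Condition 1 holds for $\kappa_{\max}\le0.0143\ \mathrm{m^{-1}}$. Theorem 1 therefore applies to every path that satisfies Assumption 4 and has turning radius at least 70 m.

In still water the bound rises to $\kappa_*\approx0.0707\ \mathrm{m^{-1}}$. For $\bar\kappa=0.08\ \mathrm{m^{-1}}$, (11) places $\Lambda$ between $1.8\cdot10^{-4}$ and $5.6\cdot10^{-4}\ \mathrm{m^{-2}}$.

### 7.2 Equal surge and sway inertia

A diagonal model with $m_{11}=m_{22}$ has $X=-u$, so $C_r=0$ in steady motion on a straight line. Take $\bar\kappa=0.12\ \mathrm{m^{-1}}$, which also exceeds the curvature bound in (1). Then $\hat v=1.5$ m/s, and (11) gives $\Lambda>2\cdot10^{-3}\ \mathrm{m^{-2}}$. In a weak enough current, Theorem 1 applies whenever $\kappa_{\max}\le0.12\ \mathrm{m^{-1}}$ and $\ell_{\max}\le2\cdot10^{-3}\ \mathrm{m^{-2}}$.

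## 8 Conclusions

At constant surge speed, global path following of the pivot point in an unknown constant current needs neither stable zero dynamics nor a well defined relative degree. We constructed a steady sway profile, possibly passing through the singularity, and stabilised it without inverting the yaw channel. For $u+X\le0$, the resulting limits on the curvature and its rate are sharp in still water, apart from boundary cases. Sharp limits in strong currents, and time-varying speeds, are left open.

## Appendix

We use three standard facts, where $\|\cdot\|$ is the supremum norm on $\mathbb R$.

- A bounded $C^1$ function $y$ has a *maximising sequence* $\theta_j$, with $y(\theta_j)\to\sup y$ and $y'(\theta_j)\to0$. If $y$ is $C^2$ near these points, then also $\limsup y''(\theta_j)\le0$. To obtain it, maximise $y-\sqrt{1+\theta^2}/j$.
- Landau's inequality states that $\|y'\|^2\le4\|y\|\,\|y''\|$.
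- Let $f$ be continuous and bounded on $[-j,j]\times[-\bar v,\bar v]\times\mathbb R$, with $f(\theta,-\bar v,0)\le0\le f(\theta,\bar v,0)$. Then $v''=f(\theta,v,v')$, $v(\pm j)=0$, has a solution with $|v|\le\bar v$. This is the theorem on lower and upper solutions [16].

The functions $H+X\gamma$ and $Z$ are smooth functions of $(v,V_T,V_N)$ on a compact set. By Assumption 4, all derivatives of $H$ and $Z$ used below are therefore bounded on $\mathcal S$ and Lipschitz in $V$.

### Proof of Lemma 1

*Step 1: regularisation.* By (3), $2W\sigma=\sigma^2+U^2-|V|^2$. Since $\sigma\le U+|V|$,
$$\frac W{\sigma^2}=\frac1{2\sigma}+\frac{U^2-|V|^2}{2\sigma^3}\ge\frac U{(U+|V|)^2}.$$
Condition 1 thus gives $\pm\Phi>0$ at $v=\pm\bar v$.

Fix $V$ and $\nu\in(0,1]$. Let $[P]$ be the point of $[\Pi^-,\Pi^+]$ nearest to $P$, and consider
$$\nu v''=C\,[v']+\Phi .$$
The right-hand side is bounded, and $[0]=0$. Solving on $[-j,j]$ and passing to a subsequence gives a solution on $\mathbb R$ with $|v|\le\bar v$ and $|v''|\le M/\nu$. By Landau's inequality, $P\triangleq v'$ satisfies $|P|\le M/\sqrt\nu$. All constants in this proof are independent of $\nu$.

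*Step 2: first derivative.* Suppose that $y=P-\Pi^+(\theta,v,V)$ has a positive supremum. Where $y>0$ we have $\nu P'=K^+$, so (6) gives
$$\nu P''=K^+_vP+K^+_\theta\ge\delta P/\Pi^+\ge c(1+P).$$
Along a maximising sequence, $y'\to0$ gives $|P'|\le M(1+P)$. Hence
$$y''\ge P''-M(1+P)^2\ge(1+P)\big(c/\nu-M/\sqrt\nu\big)\ge1$$
for small $\nu$, which is a contradiction. The same argument applies to $\Pi^--P$. So $\Pi^-\le P\le\Pi^+$, the truncation is inactive, and $v\in C^4$.

Put $a(\theta)=C(\theta,v(\theta),V)$. The derivative $a'=C_\theta+C_vP$ is affine in $P$, and $q\ge\delta$. So (7) gives
$$q+ka'\ge\delta\quad\text{for }k=1,2,3,\quad\text{wherever }|a|\le\delta. \tag{22}$$

*Step 3: second derivative.* Let $Q=v''$, and define the functions
$$B(\theta,v,P)=C_vP^2+(2C_\theta+q)P+\Phi_\theta,\qquad J=B_\theta+B_vP .$$
Both are bounded along the solution, and $\partial B/\partial P=q+2a'$. Differentiating $\nu Q=aP+\Phi$ twice gives
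$$\nu Q'=aQ+B,\qquad\nu Q''=aQ'+(q+3a')Q+J. \tag{23}$$
Take a maximising sequence of $Q$. At its points with $|a|>\delta$, the first equation bounds $Q$. At the others, the second equation and (22) bound $Q$ from above. The same holds for $-Q$, so $|Q|\le M$.

Let $\nu\to0$ along a subsequence. We obtain a solution $v$ of (4) with $|v|\le\bar v$, whose derivative $P$ is $M$-Lipschitz and lies in $[\Pi^-,\Pi^+]$. In particular, (22) still holds.

*Step 4: continuity of the second derivative.* On the open set $\{a\ne0\}$, $v$ is $C^3$ and (23) holds with $\nu=0$. On $\{|a|\le\delta\}$, put $Q_*=-J/(q+3a')$. This function is bounded, and it is $M$-Lipschitz on each interval in that set.

Let $|a(\theta_0)|=\alpha>0$. Solve $d\theta/d\tau=a(\theta)$ with $\theta(0)=\theta_0$ for $\tau\in[-\tau_0,0]$. Since $a$ is Lipschitz, $0<|a|\le\alpha e^{M\tau_0}$ along this solution. If $\alpha e^{M\tau_0}\le\delta$, then $dQ/d\tau=-(q+3a')(Q-Q_*)$, and (22) gives
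$$|Q-Q_*|(\theta_0)\le Me^{-\delta\tau_0}+M\alpha\tau_0e^{M\tau_0}.$$
As $\tau_0$ is arbitrary, $Q-Q_*\to0$ as $a\to0$, uniformly in $\theta$ and $V$.

Almost everywhere $aQ+B=0$. By continuity, $|B|\le M|a|$ everywhere. So the Lipschitz functions $a$ and $B$ vanish on $\{a=0\}$, and their derivatives vanish almost everywhere on that set. Since $B'=(q+2a')Q+J$, we get $Q=Q_*$ almost everywhere on $\{a=0\}$. Thus $Q$ agrees almost everywhere with a continuous function, and $v\in C^2$.

*Step 5: dependence on the current.* Select one such solution $v_d(\cdot,V)$ for each $V$. Let $v_1,v_2$ correspond to $V_1,V_2$, and put
$$d=|V_1-V_2|,\qquad y=v_1-v_2,\qquad E=H(\theta,v_1,V_1)-H(\theta,v_2,V_2).$$
Let $\bar a$ and $\bar q\ge\delta$ be the averages of $C(\theta,\cdot,V_1)$ and $q(\theta,\cdot,V_1)$ between $v_2$ and $v_1$. They are bounded in $C^2$, and
$$E=\bar ay+f_1,\qquad E'=-\bar qy-f_2, \tag{24}$$
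where $f_1,f_2$ and their first two derivatives are $O(d)$.

Along a maximising sequence of $\pm E$, the second equation gives $|y|\le Md+o(1)$. The first then gives $\|E\|\le Md$. Since $E''$ and $y''$ are bounded, Landau's inequality and (24) yield $\|y\|\le Md^{1/2}$ and $\|y'\|\le Md^{1/4}$. So for $d$ below a fixed constant, (22) for $v_1$ implies
$$\bar q+k\bar a'\ge\delta/2\quad\text{for }k=1,2,\quad\text{wherever }|\bar a|\le\delta/2 .$$
From (24) we have
$$\bar ay=O(d),\qquad\bar ay'+(\bar q+\bar a')y=O(d),\qquad\bar ay''+(\bar q+2\bar a')y'=O(d+\|y\|).$$
Along a maximising sequence of $\pm y$, use the first relation where $|\bar a|>\delta/2$ and the second elsewhere. This gives $\|y\|\le Md$. For $\pm y'$, use the second and third relations in the same way. This gives $\|y'\|\le Md$. For larger $d$ these bounds follow from boundedness.

Hence $v_d$ and $v_d'$ are Lipschitz in $(\theta,V)$. Joint continuity of $v_d''$ follows from $Q=-B/a$ where $a\ne0$, and from the uniform limit in Step 4 where $a=0$. ∎

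### Proof of Lemma 2

*(a)* By compactness and connectedness, $C$ has a constant sign and $\min_{\mathcal S}|C|>0$. Take $\Pi^\pm=\pm A/|C|-H_\theta/C$ with a constant $A$. Then $K^\pm=\pm A\operatorname{sign}C+Z$, so $K_v^\pm=q$ and $K^\pm_\theta=Z_\theta$. For large $A$ we have $\Pi^-<0<\Pi^+$, and (6) holds. For $\delta<\min|C|$, (7) is void.

In the range (1), take $\bar v=\sqrt3\,u$. Then $\bar UV_{\max}<u^2$ and $\bar v\bar U/(\bar U+V_{\max})^2>8\sqrt3/25>1/2$, so Condition 1 holds.

For (10), write $Ve^{-i\Psi}=V^u+iV^v$. By (3), $C=1+X\cos(\Psi-\gamma)/W$ and $\sigma\cos(\Psi-\gamma)=u+V^u$. Hence
$$W\sigma C=(u+X)(u+V^u)+v(v+V^v),$$
which is negative under (10).

*(b)* Choose $\bar v>0$ with $\bar UV_{\max}<u^2$. Choose a constant $\Pi_0>0$ with $6\Pi_0|C_v|\le q$ on $\mathcal S$, and let $\Pi^\pm=\pm\Pi_0$. Then
$$K_v^\pm\ge\tfrac56q-|C_\theta|,\qquad|K^\pm_\theta|\le\Pi_0|C_\theta|+|\Phi_\theta|,\qquad q+3(C_\theta+C_v\Pi^\pm)\ge\tfrac12q-3|C_\theta| .$$
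Both $C_\theta$ and $\Phi_\theta$ tend to zero uniformly as $\kappa_{\max},\ell_{\max}\to0$. So both conditions hold when these numbers are small.

*(c)* Choose $\Pi$ in (9) whose essential infimum exceeds $|X|\ell$. Multiply it by a number slightly below one, so that the constraint at $v_*$ becomes strict. Extend it linearly a little beyond $\pm\hat v$. Since $C(\pm\hat v)>0$, a sufficiently negative slope preserves the inequality.

Now mollify $\Pi$. The inequality is affine in $\Pi_v$ with continuous coefficients, so it survives. We obtain a smooth positive $\Pi$ on some $[-\bar v,\bar v]$, $\bar v>\hat v$, with
$$\Pi\big(q-(C\Pi)_v\big)>|X|\ell,\qquad3C_v(v_*)\Pi(v_*)<q(v_*).$$
Put $\Pi^-(v)=-\Pi(v)$ and $\Pi^+(v)=\Pi(-v)$. At $V=0$, the functions $C,q$ are even and $|K_\theta^\pm|\le|X|\ell$. So the left side of (6) is positive. The left side of (7) is positive at $\pm v_*$, because $C_v(-v_*)=-C_v(v_*)\le0$. Condition 1 holds at $V_{\max}=0$, because $Z(\bar v)>|X|\bar\kappa$.

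All these expressions are continuous functions of $(v,V_T,V_N,\kappa,\kappa')$ on a compact set. The conditions therefore hold for some $\delta>0$ and all small $V_{\max}$.

*The bounds (11).* For $\Pi=AU^3$, direct computation gives
$$\Pi\big(q-(C\Pi)_v\big)=Abu^2-A^2N(v), \tag{25}$$
and the constraint at $v_*$ reads $3AN(v_*)\le bu^2$. The function $N$ increases on $[v_*,\infty)$, and
$$N(v)\le N(v_*)=2u^2X^2v_*\quad\text{for }v\le v_*. \tag{26}$$
Indeed, $U^2\le u|X|$ for $|v|\le v_*$, while $N<0$ for $v<-v_*$. The choice $A=bu^2/(3N(\hat v))$ gives the lower bound.

For any admissible $\Pi$, let $L$ be the essential infimum in (9). If $v_*>0$, letting $v\to v_*$ and using the constraint gives $L\le\Pi(q-C_v\Pi)\le2q^2/(9C_v)$ at $v_*$. This is the first upper bound.

If $L>0$, then $(C\Pi)_v\le q$, so $0\le C\Pi\le Z-Z(v_*)$ on $[v_*,\hat v]$. Integrating $LC\le C\Pi\,(q-(C\Pi)_v)$ over this interval gives
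$$L\int_{v_*}^{\hat v} C\,dv\le\tfrac12\big(Z(\hat v)-Z(v_*)\big)^2 .$$
This is the second upper bound. ∎

### Proof of Lemma 3

By Lemma 1, the functions $\sigma_d$, $1/\sigma_d$, $w_d$, $e^{i\psi_d}$ and $\psi_d-\gamma$ are regular. From (14), $|m|\le1/b$. The integrand in (14) is Lipschitz in $V$ with constant $M(1+s-\theta)e^{-c(s-\theta)}$, so $m$ is Lipschitz in $V$. The differential equation in (14) then shows that $m$ is regular. Hence $\mu,g_1,g_2$ are regular.

By (3) and (14), $g_2=v_d\mu-(ue^{i\psi_d}+V)$. Thus
$$G=G_0+\sigma_dm'\,[\,-X,\ v_d\,],\qquad G_0=[\,iw_d,\ -(ue^{i\psi_d}+V)\,].$$
The matrix $G_0$ is bounded, and $|\det G_0|=u^2+w_d\cdot V\ge u^2-\bar UV_{\max}>0$. So there is $c_0>0$ with $|G_0^{\mathsf T}y|\ge c_0$ for every unit vector $y$.

Fix such a $y$. By the mean value theorem, every interval of length $T$ contains a point where $|y\cdot m'|\le2/(bT)$. If $T$ is large, independently of $y$, then $|G^{\mathsf T}y|\ge c_0/2$ at that point. Since $G$ is Lipschitz, $|G^{\mathsf T}y|\ge c_0/4$ on a subinterval of fixed length. Integration gives the claim. ∎

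### Proof of Lemma 4

Explicitly,
$$r_c=\bar\sigma_d(1-\varepsilon\bar g_2\cdot\eta_1)(\bar\psi_d'-\varepsilon\bar g_1'\cdot\eta_1)-\varepsilon\bar g_1\cdot(\eta_2-\eta_1).$$
By regularity and $|\eta_1|,|\eta_2|,|n|\le1$, the functions $r_c$ and $\mathcal Dr_c$ are bounded and continuous. So the closed loop is continuous, and solutions exist.

The functions $\psi_c$ and $r_c$ are $C^1$ in $(\theta,\eta_1,\eta_2)$ and uniformly Lipschitz in $\bar V$. Moreover, $|\dot{\bar V}|\le k_2|\tilde p|$ almost everywhere. Hence, almost everywhere,
$$\dot{\tilde\psi}=\tilde r+O(|\tilde p|),\qquad\dot{\tilde r}=-k_3\tilde r-k_4\tilde\psi+O(|\tilde p|).$$
This is a Hurwitz system driven by the exponentially decaying observer error, and $|(\tilde\psi,\tilde r)(0)|\le MR$. Together with (12), this gives the first estimate. In particular, $|r|\le M(1+R)$.

Next, $\dot v_r=X(u_r)r+(-b+O(|\tilde u|))v_r$ and $\int|\tilde u|\,dt\le R/k_u$. Variation of constants gives $|v_r|\le\Omega(R)$. The bounds on the inputs follow from (12) and (16). All states now have bounded derivatives, so no solution escapes in finite time. ∎

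### Proof of Lemma 5

Put $f=X\kappa$, $L=|X|\ell$ and $h(v)=v+X\arctan(v/u)$. By (8), equation (4) reads
$$h(v)'=C(v)v'=f-Z(v). \tag{27}$$

*Step 1: three candidate paths.* Let $f_*=Z(v_*)$, $\hat f=Z(\hat v)$ and $f_{\max}=|X|\kappa_1<b$. Choose $f_+\in(\hat f,f_{\max})$ and $f_-\in(-f_{\max},f_*)$. Take a smooth periodic function $f$ with $|f'|\le L$ that behaves as follows on a period $[\theta_0,\theta_1]$, where $\theta_0<0<\theta_1$.

- It rises from $f_*$ to $f_+$ and stays there on a long interval $I_+$.
- It then descends to $f(0)=f_*$, with $f'=-L$ on the part where $f_*\le f\le\hat f$.
- It continues to $f_-$, stays there on a long interval $I_-$, and returns to $f_*$.
- It equals $f_*$ only at $\theta_0$, $0$ and $\theta_1$.

Let $\beta\ge0$ be a small nonzero smooth periodic bump supported inside the translates of $I_+$. The three functions $f$, $f+\beta$ and $f+2\beta$ obey the required bounds. Suppose that (27) has a bounded solution with Lipschitz derivative for each of them. Steps 2 and 3 apply to any of the three.

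*Step 2: the solution crosses the singularity.* Maximising sequences of $\pm v$ give $|Z(v)|\le f_{\max}<b$. So $h(v)$ is bounded independently of the lengths of $I_\pm$. By (27), the mean of $f-Z(v)$ over $I_\pm$ is $O(1/|I_\pm|)$. If these intervals are long enough, then in every period $v>\hat v$ somewhere on $I_+$, and $v<v_*$ somewhere on $I_-$. Also, $v=v_*$ forces $f=f_*$ in (27). Hence
$$v(\theta_0)=v(0)=v_*,\qquad v>v_*\ \text{ on }(\theta_0,0).$$
Divide (27) by $\theta$ and let $\theta\uparrow0$. The number $\varpi=-v'(0)$ satisfies
$$\varpi\,\big(q(v_*)-C_v(v_*)\varpi\big)=L. \tag{28}$$
Since $C_v(v_*)\ge0$, we have $\varpi>0$.

*Step 3: the crossing is steep.* Start at a point of $I_+$ where $v>\hat v$, and let $\hat\theta<0$ be the first later point with $v=\hat v$. There $v'\le0$, so $f\le\hat f$. Hence $f'=-L$ on $[\hat\theta,0]$.

On $[\hat\theta,0)$, the function $D=Z(v)-f=-Cv'$ has derivative $L>0$ at each of its zeros. If $D(\hat\theta)=0$, then $v'>0$ just before $\hat\theta$, contrary to the choice of $\hat\theta$. So $D>0$ on $[\hat\theta,0)$, and $v'<0$ on $[\hat\theta,0]$.

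Thus $\Pi(v)=-v'$ defines a positive Lipschitz function on $[v_*,\hat v]$. Differentiating $Z-C\Pi=f$ gives $\Pi(q-(C\Pi)_v)=L$ almost everywhere. Extend $\Pi$ continuously to $[-\hat v,v_*]$ as a multiple of $U^3$. By (25), (26) and (28), the same expression is at least $L$ there. If $3C_v(v_*)\varpi\le q(v_*)$, then (9) gives $\Lambda(\bar\kappa)\ge\ell$, which is false. Therefore
$$3C_v(v_*)\varpi>q(v_*). \tag{29}$$
For $X=-u$ we have $C_v(v_*)=0$, and this is already a contradiction.

*Step 4: two steep crossings cannot have the same slope.* Equation (28) has at most two roots, so two of the three solutions share the same $\varpi$. Call them $v_1,v_2$, ordered so that their forcing terms satisfy $f_1\le f_2$. Put $E=h(v_2)-h(v_1)$. Let $\bar a,\bar q$ be the averages of $C,q$ between $v_1$ and $v_2$. On $(\theta_0,0)$ both are positive, and
$$E=\bar a(v_2-v_1),\qquad E'=-(\bar q/\bar a)E+f_2-f_1 .$$
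We have $E(\theta_0)=0$, and $E'>0$ wherever $E<0$. So $E\ge0$ on $(\theta_0,0)$. It is positive where $\beta>0$, and hence at all later points of that interval.

As $\theta\uparrow0$, both solutions equal $v_*+\varpi|\theta|+O(\theta^2)$, because their derivatives are Lipschitz. Hence $\bar a=C_v(v_*)\varpi|\theta|+O(\theta^2)$ and $E=O(|\theta|^3)$. On the other hand,
$$(\log E)'=-\frac{k}{|\theta|}+O(1),\qquad k=\frac{q(v_*)}{C_v(v_*)\varpi},$$
so $E\ge c|\theta|^k$ near $0$. By (29), $k<3$, which is a contradiction. At least one of the three curvatures therefore has the stated property. ∎
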